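\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Decentralized SQP under second-order sufficiency alone,\\ with guarantees independent of the network size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized SQP (d-SQP) solves non-convex programs on networks by applying ADMM to a sequence of quadratic models.
Its known guarantees need linearly independent constraints, strict complementarity, and a curvature condition on every subsystem, and they do not say how the method scales.
We add a dual proximal term to the subsystem problems and prove local convergence under the standard second-order sufficient condition alone.
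One ADMM iteration per SQP step gives a linear rate, and an inexact Newton test gives a q-quadratic rate.
The estimates hold in the maximum norm over the subsystems.
On graphs of subexponential growth, the convergence radius and the number of communication rounds depend on the conditioning of the problem, but not on the number of subsystems.
A lower bound shows that the dependence of the round count on the graph and on the accuracy is of optimal order.
\end{abstract}

\section{Introduction}

Power grids and networks of controlled systems lead to large Nonlinear Programs (NLPs) whose data are spread over many subsystems.
A decentralized method for such problems should have cheap subproblems, it should tolerate non-convex constraints, and it should not slow down when subsystems are added.

Stomberg, Engelmann, and Faulwasser~\cite{SEF} meet the first two demands with d-SQP.
This bi-level scheme runs Sequential Quadratic Programming (SQP) and solves each Quadratic Program (QP) inexactly with the Alternating Direction Method of Multipliers (ADMM).
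Their Theorem~2 gives local q-linear to q-quadratic convergence under four conditions: a)~the Linear Independence Constraint Qualification (LICQ); b)~strict complementarity; c)~positive definiteness of each subsystem Hessian on the null space of that subsystem's equality constraints; and d)~homogeneous coupling constraints that are decoupled from the inequalities.
The follow-up~\cite{RTI} replaces the inner stopping test by a sufficiently large fixed number of ADMM iterations and keeps a)--c).
Iteration counts that do not grow with the network are observed numerically in~\cite{Large}.

Size-independent theory is available for other algorithms.
It rests on the exponential decay of sensitivity, which holds under uniform versions of LICQ and the strong second-order condition~\cite{SAZ}.
Overlapping decomposition converges linearly on graphs of polynomial growth, both for convex problems~\cite{ESS1,ESS2} and for equality-constrained NLPs with LICQ~\cite{FOGD}.
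These methods need sufficiently large overlaps, and~\cite{FOGD} uses a network-wide line search.

Weak regularity assumptions are well understood in centralized optimization.
Stabilized SQP~\cite{Wright} converges superlinearly under the Second-Order Sufficient Condition (SOSC) alone~\cite{FS}, but it solves a QP in all variables.
For splitting methods, a large penalty parameter is known to compensate for non-convex subsystems~\cite{Rock19,Harwood,XYL}.
In those works the subproblems are NLPs and the errors are measured in Euclidean norms.
If all $S$ subsystems have similar errors, a Euclidean ball of fixed radius only admits errors of order $S^{-1/2}$ in each of them.

We strengthen \cite[Theorem~2]{SEF} in three ways.
First, SOSC replaces all of a)--d).
The price is a sufficiently large penalty parameter and a dual proximal term.
Any penalty works if c) holds, and the proximal term can be omitted if each subsystem satisfies LICQ for its own constraints.
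Second, a single ADMM iteration per SQP step suffices, so no inner stopping test is needed.
Third, the convergence radius and the rates hold in the maximum norm, and the network enters them only through the conditioning of the problem and a growth number $\Gamma$, which is bounded on chains and grids.
Reducing the error of every subsystem by a factor $\epsilon$ takes $O(\log\Gamma+\log(1/\epsilon))$ rounds, and no deterministic decentralized method can improve the order of either term.
To our knowledge, this is the first size-independent guarantee for d-SQP, and the first for a decentralized method on NLPs without a constraint qualification.

Section~\ref{sec:problem} fixes the setting and the assumptions.
Section~\ref{sec:dsqp} proves the convergence theorem and the lower bound.
Section~\ref{sec:example} works through a degenerate example.

\textit{Notation:}
The Euclidean norm and distance are $\|\cdot\|_2$ and $\dist_2$.
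For a vector $z$ with one block $z_i$ per subsystem, we set
\[ \|z\|\doteq\max_i\|z_i\|_2 . \]
The $j$th entry of $z$ is $[z]_j$.
For a closed convex set $Y$, we write $\Pi_Y$ for the Euclidean projection and $N_Y(y)$ for the normal cone, which is empty if $y\notin Y$.
The map $N_Y$ is monotone.
The polar of a cone $Y$ is $Y^\circ$.

\section{Problem statement and preliminaries}\label{sec:problem}

The subsystems $i\in\mathcal S\doteq\{1,\dots,S\}$ jointly solve
\begin{subequations}\label{eq:nlp}
\begin{align}
\min_{x_1,\dots,x_S}\ & f(x)\doteq\textstyle\sum_{i\in\mathcal S}f_i(x_i)\\
\text{subject to}\quad & g_i(x_i)=0\ |\ \nu_i\quad\forall i\in\mathcal S,\\
& h_i(x_i)\le0\ |\ \mu_i\quad\forall i\in\mathcal S,\\
& Ex\doteq\textstyle\sum_{i\in\mathcal S}E_ix_i=c\ |\ \lambda .
\end{align}
\end{subequations}
All functions have locally Lipschitz second derivatives.
Let $b_i\doteq(g_i,h_i)$, $y_i\doteq(\nu_i,\mu_i)$, $Y_i\doteq\{y_i\,|\,\mu_i\ge0\}$, and $L_i\doteq f_i+y_i^\top b_i$.
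Symbols without the index $i$ denote the stacked vectors, product sets, and block-diagonal matrices, and $L\doteq\sum_iL_i$.
Let $\mathbb E\doteq\{x\,|\,Ex=c\}$ and let $M$ be the orthogonal projector onto $\ker E$.
We use $\gamma\doteq E^\top\lambda$ in place of $\lambda$, so $E$ need not have full rank.
The primal-dual variable $p\doteq(x,y,\gamma)$ has the blocks $p_i\doteq(x_i,y_i,\gamma_i)$.
It is a Karush-Kuhn-Tucker (KKT) point if
\[
\nabla_xL(x,y)+\gamma=0,\ \ b(x)\in N_Y(y),\ \ x\in\mathbb E,\ \ M\gamma=0 .
\]
We fix a KKT point $p^\star$ and set $b^\star\doteq b(x^\star)$, $J\doteq\nabla b(x^\star)^\top$, $H\doteq\nabla_{xx}^2L(x^\star,y^\star)$, and $\mathcal B_\delta\doteq\{p\,|\,\|p-p^\star\|\le\delta\}$.

\subsection{Sequential quadratic programming}

At a linearization point $a=(x^a,y^a,\gamma^a)$, let $H^a\doteq\nabla^2_{xx}L(x^a,y^a)$ and
\begin{align*}
\phi_{a,i}(x_i)&\doteq\tfrac12(x_i-x_i^a)^\top H_i^a(x_i-x_i^a)+\nabla f_i(x_i^a)^\top x_i,\\
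b_a(x)&\doteq b(x^a)+\nabla b(x^a)^\top(x-x^a),\\
q_a(x,y)&\doteq\nabla f(x^a)+H^a(x-x^a)+\nabla b(x^a)y .
\end{align*}
The SQP subproblem is
\begin{equation}\label{eq:qp}
\min_{x\in\mathbb E}\ \textstyle\sum_i\phi_{a,i}(x_i)\quad\text{subject to}\quad b_a(x)\in Y^\circ .
\end{equation}
For $M\gamma=0$, its KKT residual is
\[
F_a(p)\doteq\big(q_a(x,y)+\gamma,\ y-\Pi_Y(y+b_a(x)),\ x-\Pi_{\mathbb E}(x)\big),
\]
and $F(p)\doteq F_p(p)$ is the KKT residual of~\eqref{eq:nlp}.
For $a=p^\star$ we write $q_\star$, $b_\star$, and $F_\star$.

\begin{ass}[SOSC]\label{ass:sosc}
We have $s^\top Hs>0$ for every $s\ne0$ with $Es=0$, $\nabla g(x^\star)^\top s=0$, and $[\nabla h(x^\star)^\top s]_j\le0$ for all active $j$, with equality if $[\mu^\star]_j>0$. \hfill$\square$
\end{ass}

To compare problems of different size, we have to quantify their conditioning.
For $\tau>0$, define the product cones $Y^\tau$ and $K$ with one factor per constraint:
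\begin{center}
\begin{tabular}{lcc}
constraint $j$ & $Y^\tau$ & $K$\\ \hline
equality, or $[\mu^\star]_j\ge\tau$ & $\mathbb R$ & $\{0\}$\\
active and $[\mu^\star]_j<\tau$ & $[0,\infty)$ & $(-\infty,0]$\\
$-\tau<[h(x^\star)]_j<0$ & $[0,\infty)$ & $\mathbb R$\\
$[h(x^\star)]_j\le-\tau$ & $\{0\}$ & $\mathbb R$
\end{tabular}
\end{center}
We call the constraints in the last row \emph{remote}.
Checking each row shows that
\begin{equation}\label{eq:inK}
w\in N_{Y^\tau}(y)\implies w-b^\star\in K,
\end{equation}
and that, if $\|y-y^\star\|<\tau$ and $\|w-b^\star\|<\tau$,
\begin{equation}\label{eq:local}
w\in N_Y(y)\iff w\in N_{Y^\tau}(y).
\end{equation}
Let $Z$ be the polyhedron of all $(x^\star,y,\gamma)$ with
\[
\nabla f(x^\star)+J^\top y+\gamma=0,\quad b^\star\in N_{Y^\tau}(y),\quad M\gamma=0 .
\]
By~\eqref{eq:local}, for $\delta<\tau$ the set $Z\cap\mathcal B_\delta$ consists exactly of the KKT points in $\mathcal B_\delta$ with primal part $x^\star$.
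As $Z$ is convex, $Z=\{p^\star\}$ if the multipliers $(y,\gamma)$ at $x^\star$ are unique.
Our error measure is $d(p)\doteq\min_{\hat p\in Z}\|p-\hat p\|$.
It satisfies $\|x-x^\star\|\le d(p)\le\|p-p^\star\|$.

\begin{defi}[Regularity constants]\label{def:reg}
Numbers $\tau,\Lambda,\alpha,\beta>0$ and $\omega_1,\omega_2\ge0$ are regularity constants at $p^\star$ if the following holds.
\begin{enumerate}
\item[i)] For each $i$, the matrices $\nabla^2_{x_ix_i}L_i$ and $\nabla b_i$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz in the spectral norm on the set where $\|x_i-x_i^\star\|_2\le\tau$ and $\|y_i-y_i^\star\|_2\le\tau$.
\item[ii)] For all $s$,
\begin{multline}\label{eq:coercive}
s^\top Hs+\omega_1\|s-Ms\|_2^2\\+\omega_2\dist_2(Js,K)^2\ge\alpha\|s\|_2^2 .
\end{multline}
\item[iii)] For all $y\in Y^\tau$ and all $\gamma$ with $M\gamma=0$,
\begin{multline}\label{eq:hoffman}
\dist_2((x^\star,y,\gamma),Z)\\ \le\beta\|\nabla f(x^\star)+J^\top y+\gamma\|_2 .
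\end{multline}
\end{enumerate}
\end{defi}

These constants play the role of the uniform regularity constants in~\cite{SAZ}.
Lemma~\ref{lem:exist} below shows that SOSC alone guarantees their existence.
The definition does not require $\tau$ to lie below the smallest nonzero multiplier or slack, which may be tiny in a large network.

\subsection{Alternating direction method of multipliers}

Fix $\rho>0$ and $\sigma\ge0$.
One ADMM iteration for~\eqref{eq:qp} maps $p$ to $T_ap\doteq(x^+,y^+,\gamma^+)$.
Each subsystem first solves
\begin{equation}\label{eq:subqp}
\begin{aligned}
\min_{u_i,v_i}\ &\phi_{a,i}(u_i)+\gamma_i^\top u_i+\tfrac\rho2\|u_i-x_i\|_2^2+\tfrac\sigma2\|v_i\|_2^2\\
\text{s.t.}\ \ &b_{a,i}(u_i)-\sigma(v_i-y_i)\in Y_i^\circ\ |\ y_i^+ .
\end{aligned}
\end{equation}
The results are then combined via
\begin{equation}\label{eq:avg}
x^+=\Pi_{\mathbb E}(u+\gamma/\rho),\qquad\gamma^+=\gamma+\rho(u-x^+).
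\end{equation}
Note that $x^+=x^\star+M(u+\gamma/\rho-x^\star)$ and $M\gamma^+=0$.

For $\sigma=0$ we drop $v_i$ and obtain exactly the inner iteration of~\cite{SEF}.
For $\sigma>0$, QP~\eqref{eq:subqp} is always feasible and $y_i^+=v_i$.
This dual proximal term is borrowed from the proximal method of multipliers~\cite{Rock76} and from stabilized SQP~\cite{Wright}.
In both cases the KKT system of~\eqref{eq:subqp} is
\begin{equation}\label{eq:sub}
\begin{aligned}
q_a(u,y^+)+\gamma+\rho(u-x)&=0,\\
b_a(u)-\sigma(y^+-y)&\in N_Y(y^+).
\end{aligned}
\end{equation}

\begin{ass}[ADMM parameters]\label{ass:par}
For some regularity constants, $\rho>2\omega_1$, $2\omega_2\sigma<1$, and
\begin{equation}\label{eq:subconvex}
H+\rho I+\omega_2\nabla g(x^\star)\nabla g(x^\star)^\top\succeq\alpha I .
\end{equation}
If $\sigma=0$, then in addition $\|y_i\|_2\le\beta\|J_i^\top y_i\|_2$ for all $i$ and all $y_i$ whose remote entries vanish. \hfill$\square$
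\end{ass}

\begin{lem}[Existence of admissible parameters]\label{lem:exist}
Under Assumption~\ref{ass:sosc}, regularity constants exist, and Assumption~\ref{ass:par} holds for all sufficiently large $\rho$ and all sufficiently small $\sigma>0$.
One may take $\sigma=0$ if each subsystem satisfies LICQ for $(g_i,h_i)$ at $x_i^\star$.
One may take any $\rho>0$ if each $H_i$ is positive definite on $\ker\nabla g_i(x_i^\star)^\top$. \hfill$\square$
\end{lem}
\begin{proof}
Choose $\tau$ below all positive entries of $\mu^\star$ and $-h(x^\star)$, and choose $\Lambda$ so that Definition~\ref{def:reg}~i) holds.
Then $\{s\,|\,Ms=s,\,Js\in K\}$ is the cone in Assumption~\ref{ass:sosc}.
Suppose that for every integer $m\ge1$ some unit vector violates~\eqref{eq:coercive} with $\omega_1=\omega_2=1/\alpha=m$.
A limit point $s$ of these vectors lies in this cone and has $s^\top Hs\le0$, a contradiction.

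For this $\tau$, the condition $b^\star\in N_{Y^\tau}(y)$ is equivalent to $y\in Y^\tau$.
Hoffman's lemma~\cite{Hoffman} states that the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system.
This gives~\eqref{eq:hoffman}.

Inequality~\eqref{eq:subconvex} holds for $\rho\ge\Lambda+\alpha$.
Subsystem LICQ gives the condition for $\sigma=0$ after enlarging $\beta$.
In the last case, the compactness argument above yields $H+\omega_2\nabla g(x^\star)\nabla g(x^\star)^\top\succeq\alpha I$ for some $\omega_2$ and $\alpha>0$.
Since $\dist_2(Js,K)\ge\|\nabla g(x^\star)^\top s\|_2$, we can take $\omega_1=0$.
\end{proof}

\begin{rem}[Communication graph]
We call $i\ne j$ neighbors if the block $M_{ij}$ is nonzero, so that~\eqref{eq:avg} is one round of communication.
In consensus problems, $M$ averages the copies of each variable, and neighbors are subsystems that share a variable~\cite[Ch.~7]{Boyd}.
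The set of subsystems within $r$ hops of $i$, including $i$, is denoted by $\mathcal S_i^r$. \hfill$\square$
\end{rem}

\section{Decentralized sequential quadratic programming}\label{sec:dsqp}

Under SOSC alone, QP~\eqref{eq:qp} can be infeasible arbitrarily close to $p^\star$, see Section~\ref{sec:example}.
We therefore never refer to its solution.
Instead, we compare $T_a$ with a reference iteration formed at $p^\star$ and track the distance to $Z$.

Assumptions~\ref{ass:sosc} and~\ref{ass:par} are in force throughout.
The symbol $C_0$ denotes constants that depend only on the regularity constants, $\rho$, and $\sigma$.
Constants $C$ and radii $\delta$ may also depend on the growth number $\Gamma$ in~\eqref{eq:Gamma}.
Their values can change from line to line, and all radii are smaller than $\tau/2$.

\subsection{Outer convergence}

The multipliers $y^a$ need not converge to $y^\star$.
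The following bound on the linearization error allows for this.

\begin{lem}[Linearization error]\label{lem:taylor}
For $a\in\mathcal B_\tau$ and all $(u,y)$,
\begin{multline*}
\|q_a(u,y)-q_\star(u,y)\|+\|b_a(u)-b_\star(u)\|\\
\le C_0\big(\|a-p^\star\|\|u-x^\star\|+d(a)^2+d(a)\|y-y^a\|\big).
\end{multline*}
\end{lem}
\begin{proof}
With $J^a\doteq\nabla b(x^a)^\top$, the two differences equal
\begin{align*}
&\big[\nabla_xL(x^a,y^a)+H^a(x^\star-x^a)-\nabla_xL(x^\star,y^a)\big]\\
&\qquad+(H^a-H)(u-x^\star)+(J^a-J)^\top(y-y^a)
\end{align*}
and $[b_a(x^\star)-b^\star]+(J^a-J)(u-x^\star)$.
The brackets are Taylor remainders of norm at most $\Lambda\|x^a-x^\star\|^2/2$.
Apply Definition~\ref{def:reg}~i) to each block and use $\|x^a-x^\star\|\le d(a)$.
\end{proof}

The next lemma is the usual summation argument for nonisolated solutions, cf.~\cite{Fischer}.
It identifies what the inner iterations have to deliver.

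\begin{lem}[Convergence of inexact outer steps]\label{lem:outer}
Let $\theta\in(0,1)$, $R>0$, and let $D$ be a function with $d\le D\le C_Dd$.
Suppose that, whenever $p^0,\dots,p^k\in\mathcal B_\delta$, the iterate $p^{k+1}$ is defined and
\begin{equation}\label{eq:outer}
D(p^{k+1})\le\theta D(p^k),\qquad\|p^{k+1}-p^k\|\le R\,d(p^k).
\end{equation}
If $(1+RC_D/(1-\theta))\|p^0-p^\star\|\le\delta$, then $\{p^k\}$ stays in $\mathcal B_\delta$ and converges to a KKT point $p^\infty\in Z$, and
\begin{equation}\label{eq:equiv}
d(p^k)\le\|p^k-p^\infty\|\le\frac{R}{1-\theta}D(p^k).
\end{equation}
\end{lem}
\begin{proof}
If $p^0,\dots,p^k\in\mathcal B_\delta$, then~\eqref{eq:outer} gives $\|p^{k+1}-p^j\|\le RD(p^j)/(1-\theta)$ for all $j\le k$.
The case $j=0$ shows $p^{k+1}\in\mathcal B_\delta$.
Hence $D(p^j)\to0$, the sequence is Cauchy, and its limit lies in $Z\cap\mathcal B_\delta$.
Letting $k\to\infty$ gives~\eqref{eq:equiv}.
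\end{proof}

\subsection{Inner convergence}

We start from~\eqref{eq:sub} with $Y^\tau$ in place of $Y$ and with perturbations $r$ and $r'$,
\begin{equation}\label{eq:pert}
\begin{aligned}
q_a(u,y^+)+\gamma+\rho(u-x)&=r,\\
b_a(u)-\sigma(y^+-y)+r'&\in N_{Y^\tau}(y^+).
\end{aligned}
\end{equation}

\begin{lem}[Stability of the subsystem QPs]\label{lem:sub}
There is $\delta>0$ such that, for $a\in\mathcal B_\delta$ and all $(p,r,r')$, system~\eqref{eq:pert} has a unique solution.
Its block $(u_i,y_i^+)$ is a $C_0$-Lipschitz function of $(p_i,r_i,r_i')$.
Moreover, QP~\eqref{eq:subqp} is strictly convex on its feasible set. \hfill$\square$
\end{lem}
\begin{proof}
We prove, (a), existence and then, (b), the Lipschitz bound, which includes uniqueness.
Fix $i$ and omit this index.
Let $A\doteq H^a+\rho I$, $B\doteq\nabla b(x^a)^\top$, and $G\doteq\nabla g(x^a)^\top$.
For small $\delta$, Assumption~\ref{ass:par} gives $A+\omega_2G^\top G\succeq\frac\alpha2I$.
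If $\sigma=0$, it also gives $\|w\|_2\le2\beta\|B^\top w\|_2$ whenever the remote entries of $w$ vanish.

(a) System~\eqref{eq:pert} is the KKT system of~\eqref{eq:subqp} with $(Y^\tau)^\circ$ in place of $Y^\circ$ and with shifted affine terms.
This QP is feasible: use $v$ if $\sigma>0$, and the independence of the non-remote rows of $B$ if $\sigma=0$.
A direction that preserves the equality constraints stemming from $g$ has $\|G\Delta u\|_2\le\sigma\|\Delta v\|_2$, so
\[
\Delta u^\top A\Delta u+\sigma\|\Delta v\|_2^2\ge\tfrac\alpha2\|\Delta u\|_2^2+\tfrac\sigma2\|\Delta v\|_2^2 .
\]
Thus both this QP and~\eqref{eq:subqp} are strongly convex on their feasible sets.
A minimizer exists, and it has multipliers because the constraints are affine.

(b) Let $\Delta$ denote differences between two solutions.
Changes in $p$ can be absorbed into $r$ and $r'$, so let $p$ be fixed.
Then $A\Delta u+B^\top\Delta y^+=\Delta r$.
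Monotonicity gives $\Delta y^{+\top}(B\Delta u-\sigma\Delta y^++\Delta r')\ge0$.
The equality rows give $\|G\Delta u\|_2\le\sigma\|\Delta y^+\|_2+\|\Delta r'\|_2$.
Together,
\begin{multline*}
\tfrac\alpha2\|\Delta u\|_2^2+\sigma(1-2\omega_2\sigma)\|\Delta y^+\|_2^2\\
\le\|\Delta u\|_2\|\Delta r\|_2+\|\Delta y^+\|_2\|\Delta r'\|_2+2\omega_2\|\Delta r'\|_2^2 .
\end{multline*}
For $\sigma>0$, Young's inequality yields the claim.
For $\sigma=0$, first insert $\|\Delta y^+\|_2\le2\beta\|\Delta r-A\Delta u\|_2$.
\end{proof}

The \emph{reference iteration} $T$ solves~\eqref{eq:pert} with $a=p^\star$ and $r=r'=0$, and then applies~\eqref{eq:avg}.
It is a tool for the analysis only.
By Lemma~\ref{lem:sub}, it is defined for every $p$ and is $C_0$-Lipschitz in $\|\cdot\|_2$.
For $p\in Z$ we have $(u,y^+)=(x^\star,y)$ and $Tp=p$.

Our first estimate for $T$ adapts the contraction inequality of convex ADMM~\cite{HeYuan}.
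The use of $\rho$ to offset negative curvature is the elicitation idea of~\cite{Rock19}.
As in~\cite{EPLP}, a weakened form of monotonicity is needed only relative to solutions.

\begin{lem}[Euclidean convergence]\label{lem:l2}
There is $\theta_0\in(0,1)$, depending on the same data as $C_0$, such that for all $p$ and $l\ge0$
\[
\dist_2(T^lp,Z)+\|T^{l+1}p-T^lp\|_2\le C_0\theta_0^l\dist_2(p,Z).
\]
\end{lem}
\begin{proof}
We combine, (a), a descent inequality with, (b), an error bound.
Let $\|p\|_W^2\doteq\rho\|x\|_2^2+\sigma\|y\|_2^2+\|\gamma\|_2^2/\rho$, with bilinear form $\langle\cdot,\cdot\rangle_W$, and let $d_W(p)\doteq\inf_{\hat p\in Z}\|p-\hat p\|_W$.
Assume first that $x\in\mathbb E$ and $M\gamma=0$.
Set $p^+\doteq Tp$ and $s\doteq u-x^\star$.
Then $x^+-x^\star=Ms$, $\gamma^+-\gamma=\rho(s-Ms)$, and
\begin{gather}
\nabla f(x^\star)+J^\top y^++\gamma^+=-Hs-\rho(x^+-x),\label{eq:stat}\\
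b^\star+Js-\sigma(y^+-y)\in N_{Y^\tau}(y^+).\label{eq:normal}
\end{gather}

(a) Let $\hat p=(x^\star,\hat y,\hat\gamma)\in Z$.
Subtract $\nabla f(x^\star)+J^\top\hat y+\hat\gamma=0$ from~\eqref{eq:stat} and multiply by $s^\top$.
Monotonicity of $N_{Y^\tau}$ and orthogonality give
\begin{align*}
(y^+-\hat y)^\top Js&\ge\sigma(y^+-\hat y)^\top(y^+-y),\\
(\gamma^+-\hat\gamma)^\top s&=(\gamma^+-\hat\gamma)^\top(\gamma^+-\gamma)/\rho,\\
s^\top(x^+-x)&=(x^+-x^\star)^\top(x^+-x).
\end{align*}
Hence $s^\top Hs+\langle p^+-\hat p,p^+-p\rangle_W\le0$.
By~\eqref{eq:inK} and~\eqref{eq:normal}, $\dist_2(Js,K)\le\sigma\|y^+-y\|_2$.
So~\eqref{eq:coercive} yields
\[
2s^\top Hs\ge2\alpha\|s\|_2^2-(1-\kappa)\|p^+-p\|_W^2
\]
with $\kappa\doteq1-\max\{2\omega_1/\rho,\,2\omega_2\sigma\}>0$.
It follows that
\begin{equation}\label{eq:fejer}
\|p^+-\hat p\|_W^2+\kappa\|p^+-p\|_W^2+2\alpha\|s\|_2^2\le\|p-\hat p\|_W^2 .
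\end{equation}

(b) From~\eqref{eq:hoffman} and~\eqref{eq:stat},
\[
\dist_2(p^+,Z)\le(1+\beta\Lambda)\|s\|_2+\beta\rho\|x^+-x\|_2 .
\]
Insert this into~\eqref{eq:fejer} and take the infimum over $\hat p$ to get
\[
d_W(p^+)^2+\dist_2(p^+,Z)^2/C_0\le d_W(p)^2 .
\]
Since $d_W\le C_0\dist_2(\cdot,Z)$, we obtain $d_W(p^+)\le\theta_0d_W(p)$ and $\dist_2(p^+,Z)\le C_0d_W(p)$.
This also holds for $\sigma=0$, where $\|\cdot\|_W$ is only a seminorm.

For arbitrary $p$, all $T^lp$ with $l\ge1$ satisfy $x\in\mathbb E$ and $M\gamma=0$.
Because $T$ is Lipschitz and fixes $Z$, every point $z$ satisfies $\dist_2(Tz,Z)+\|Tz-z\|_2\le C_0\dist_2(z,Z)$.
This covers the first step and the step lengths.
\end{proof}

We now pass to the maximum norm.
Define the \emph{growth number}
\begin{equation}\label{eq:Gamma}
\Gamma\doteq\max_{i\in\mathcal S,\ r\ge0}\theta_0^{\,r}\,|\mathcal S_i^r| .
\end{equation}
Always $1\le\Gamma\le S$.
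If $|\mathcal S_i^r|\le V(r)$ for a function $V$ of subexponential growth, then $\Gamma\le\sup_r\theta_0^rV(r)<\infty$ regardless of $S$.

For localized matrices, the passage from Euclidean to maximum norms is classical~\cite{Jaffard}, and the decay of inverse matrices underlies~\cite{SAZ,ESS1}.
Here no invertible KKT matrix is available.
We use instead that information travels one hop per iteration.

\begin{lem}[Contraction in the maximum norm]\label{lem:lyap}
Let $\theta_1\doteq\theta_0^{1/4}$.
There is a function $D$, which is $C$-Lipschitz in $\|\cdot\|$, such that for all $p$
\[
d(p)\le D(p)\le C_0\sqrt\Gamma\,d(p),\qquad D(Tp)\le\theta_1D(p).
\]
The maps $M$ and $T$ are also $C$-Lipschitz in $\|\cdot\|$. \hfill$\square$
\end{lem}
\begin{proof}
We first, (a), localize Lemma~\ref{lem:l2} and then, (b), construct $D$.

(a) Choose $\hat p\in Z$ with $\|p-\hat p\|=d(p)$, and fix $i$ and $l$.
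Let $p'$ agree with $p$ on $\mathcal S_i^{l+1}$ and with $\hat p$ elsewhere.
Each block $(Tp)_j$ depends only on the blocks of $p$ in $\mathcal S_j^1$.
Hence $T^{l+1}p-T^lp$ and $T^{l+1}p'-T^lp'$ have the same $i$th block.
Moreover,
\[
\dist_2(p',Z)\le|\mathcal S_i^{l+1}|^{1/2}d(p)\le\sqrt\Gamma\,\theta_0^{-(l+1)/2}d(p).
\]
Lemma~\ref{lem:l2}, applied to $p'$ for each $i$, therefore gives
\[
\|T^{l+1}p-T^lp\|\le C_0\sqrt\Gamma\,\theta_1^{2l}d(p).
\]
By Lemma~\ref{lem:l2}, $T^lp$ converges to a point of $Z$.
Summing the tail yields
\begin{equation}\label{eq:linf}
d(T^lp)\le C_0\sqrt\Gamma\,\theta_1^{2l}d(p).
\end{equation}

(b) The block $(Mz)_i$ does not change if $z$ is set to zero outside $\mathcal S_i^1$.
Thus $\|Mz\|\le(\Gamma/\theta_0)^{1/2}\|z\|$, and $T$ is $C$-Lipschitz by Lemma~\ref{lem:sub}.
With $C_0$ from~\eqref{eq:linf}, let $n\ge1$ be the least integer with $C_0\sqrt\Gamma\theta_1^n\le1$, and set
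\[
D(p)\doteq\max_{0\le l<n}\theta_1^{-l}d(T^lp).
\]
This function is $C$-Lipschitz.
The lower bound is the term $l=0$, and the upper bound follows from~\eqref{eq:linf}.
Finally, \eqref{eq:linf} gives $\theta_1^{-n}d(T^np)\le d(p)$, so $D(Tp)\le\theta_1D(p)$.
\end{proof}

We return to the actual inner iterations.
Set $\theta_2\doteq\sqrt{\theta_1}$, $\theta\doteq\sqrt{\theta_2}$, and
\[
\psi(a,p)\doteq d(a)\big(d(a)+\|p-a\|\big).
\]

\begin{lem}[Progress of the inner iterations]\label{lem:inner}
There are $\delta>0$ and $R\le C$ such that, for $a\in\mathcal B_\delta$, the iterates $z^0\doteq a$, $z^{l+1}\doteq T_az^l$ are uniquely defined and satisfy
\begin{equation}\label{eq:inner}
D(z^l)\le\theta_2^lD(a)+Cd(a)^2,\qquad\|z^l-a\|\le R\,d(a)
\end{equation}
as long as $(1+R)\,l\,d(a)\le1$.
If $Z=\{p^\star\}$, this holds for all $l$. \hfill$\square$
\end{lem}
\begin{proof}
We compare, (a), one step of $T_a$ with one step of $T$ and then, (b), sum the errors.

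(a) Let $a,p\in\mathcal B_{\delta_1}$ with $\delta_1\le1$ small, and let $(u,y^+)$ be the subsystem solution in the step $Tp$.
Comparing $p$ with a nearest point of $Z$ in Lemma~\ref{lem:sub} gives
\[
\|u-x^\star\|+\|y^+-y\|\le C_0d(p).
\]
The pair $(u,y^+)$ solves~\eqref{eq:pert} at $a$ with $r=q_a(u,y^+)-q_\star(u,y^+)$ and $r'=b_\star(u)-b_a(u)$.
Let $(\tilde u,\tilde y)$ be the solution at $a$ for $r=r'=0$.
Lemmas~\ref{lem:taylor} and~\ref{lem:sub}, together with $d(a)\le\delta_1$, show
\[
\|\tilde u-u\|+\|\tilde y-y^+\|\le C_0\big(\delta_1d(p)+\psi(a,p)\big).
\]
In particular, $\tilde y$ and $b_a(\tilde u)-\sigma(\tilde y-y)$ lie within $C_0\delta_1<\tau$ of $y^\star$ and $b^\star$.
By~\eqref{eq:local}, $(\tilde u,\tilde y)$ solves~\eqref{eq:sub}.
By strict convexity, it gives the unique minimizer of~\eqref{eq:subqp}.
The multiplier is unique as well.
For $\sigma>0$ it equals $v$.
For $\sigma=0$ the remote constraints are inactive and the other constraint gradients are independent.

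Thus $\|T_ap-Tp\|\le C(\delta_1d(p)+\psi(a,p))$, with $C$ independent of $\delta_1$.
Also $\|Tp-p\|\le Cd(p)$, because $T$ is Lipschitz and fixes $Z$.
Since $\theta_1<\theta_2$, Lemma~\ref{lem:lyap} lets us fix $\delta_1$ such that
\begin{align*}
D(T_ap)&\le\theta_2D(p)+C\psi(a,p),\\
\|T_ap-p\|&\le CD(p)+C\psi(a,p).
\end{align*}

(b) Let $e\doteq d(a)$ and $\delta\doteq\delta_1/(1+R)$, with $R$ chosen below.
Suppose that $\|z^j-a\|\le Re$ for all $j<l$.
Then these $z^j$ lie in $\mathcal B_{\delta_1}$ and $\psi(a,z^j)\le(1+R)e^2$.
By (a),
\begin{align}
D(z^j)&\le\theta_2^jD(a)+C(1+R)e^2\quad\forall j\le l,\nonumber\\
\|z^l-a\|&\le C_1e+C_1(1+R)\,l\,e^2,\label{eq:drift}
\end{align}
where $C$ and $C_1$ do not depend on $R$.
Take $R\doteq2C_1$.
If $(1+R)le\le1$, then $\|z^l-a\|\le Re$, and the induction continues.

If $Z=\{p^\star\}$, then $\|z^l-a\|\le D(z^l)+e$.
For a suitable $C_1$, this gives~\eqref{eq:drift} without the factor $l$.
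Since $(1+R)e\le1$, the induction then continues for all $l$.
\end{proof}

The last lemma connects $d$ with computable residuals.

\begin{lem}[Residuals and errors]\label{lem:res}
There is $\delta>0$ such that, for $a,p\in\mathcal B_\delta$ with $M\gamma=0$,
\begin{gather}
d(p)\le C\big(\|F_a(p)\|+\psi(a,p)\big),\label{eq:resQP}\\
d(p)/C\le\|F(p)\|\le Cd(p).\label{eq:resNLP}
\end{gather}
\end{lem}
\begin{proof}
We treat, (a), the residual $F_\star$ and then, (b), general $a$.

(a) The map $F_\star$ is $C$-Lipschitz.
It vanishes at a point of $Z$ nearest to $p$, because that point lies in $\mathcal B_{2\delta}$ and is thus a KKT point.
Hence $\|F_\star(p)\|\le Cd(p)$.

Conversely, let $\tilde y\doteq\Pi_Y(y+b_\star(x))$.
Then $\|\tilde y-y\|\le\|F_\star(p)\|\le C\delta$ and $b_\star(x)+y-\tilde y\in N_Y(\tilde y)$.
By~\eqref{eq:local}, we may replace $Y$ with $Y^\tau$ here.
So $(x,\tilde y)$ solves~\eqref{eq:pert} at $p^\star$ with $r=q_\star(x,\tilde y)+\gamma$ and $r'=(1-\sigma)(y-\tilde y)$.
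Both have norm at most $C_0\|F_\star(p)\|$.
By Lemma~\ref{lem:sub}, the step $Tp$ satisfies $\|u-x\|+\|y^+-y\|\le C_0\|F_\star(p)\|$.
Since $x^+-x=M(u-x)+\Pi_{\mathbb E}(x)-x$, we get $\|Tp-p\|\le C\|F_\star(p)\|$.
Lemma~\ref{lem:lyap} now yields
\[
(1-\theta_1)d(p)\le D(p)-D(Tp)\le C\|F_\star(p)\| .
\]

(b) Lemma~\ref{lem:taylor} gives $\|F_a(p)-F_\star(p)\|\le C_0(\delta d(p)+\psi(a,p))$.
For small $\delta$, this and (a) imply~\eqref{eq:resQP}.
For $a=p$ we have $\psi(p,p)\le\delta d(p)$, and~\eqref{eq:resNLP} follows.
\end{proof}

\subsection{Local convergence of decentralized SQP}

\begin{algorithm}[t]
\caption{d-SQP with dual proximal parameter $\sigma\ge0$}\label{alg:dsqp}
\begin{algorithmic}[1]
\State Choose $\rho$, $\sigma$, and $p^0=(x^0,y^0,E^\top\lambda^0)$
\For{$k=0,1,\dots$}
\State set $a=p=p^k$ and evaluate the derivatives at $a$
\Repeat
\State solve~\eqref{eq:subqp} for all $i\in\mathcal S$ in parallel
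\State apply~\eqref{eq:avg} and set $p\leftarrow(x^+,y^+,\gamma^+)$
\Until{the inner stopping rule is met}
\State $p^{k+1}=p$
\EndFor
\end{algorithmic}
\end{algorithm}

The full method is Algorithm~\ref{alg:dsqp}.
Let $l_k\ge1$ be the number of inner iterations in step $k$, and let $t_k\doteq l_0+\dots+l_{k-1}$ count the rounds used to compute $p^k$.
We allow each of the following stopping rules.
\begin{enumerate}
\item[(A)] \emph{Schedule:} any $l_k\le\bar l+t_k$, for a fixed integer $\bar l\ge1$.
Examples are $l_k=1$, $l_k=\bar l$, and $l_k=2^k$.
\item[(B)] \emph{Inexact Newton test}~\cite{DES}: given $\eta^k\ge0$, stop at the first $l\ge1$ at which
\begin{equation}\label{eq:test}
\|F_{p^k}(p)\|\le\eta^k\|F(p^k)\|
\end{equation}
or $l\ge(\ln\|F(p^k)\|)^2$.
The cap ensures termination when~\eqref{eq:qp} is infeasible.
\item[(C)] \emph{Arbitrary:} any finite $l_k$, provided that the multipliers $(y,\gamma)$ at $x^\star$ are unique.
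\end{enumerate}
If $F(p^k)=0$, the sequence is constant from $k$ on.

\begin{thm}[Size-independent convergence of d-SQP]\label{thm:main}
Let Assumptions~\ref{ass:sosc} and~\ref{ass:par} hold and use one of the rules (A)--(C).
There are $\theta\in(0,1)$ and $C_0$, which depend only on the regularity constants, $\rho$, and $\sigma$, and there are $\varepsilon,\eta,C>0$, which depend in addition only on $\Gamma$ and $\bar l$, with the following property.
If
\[
\|p_i^0-p_i^\star\|_2\le\varepsilon\quad\forall i\in\mathcal S,
\]
then the iterates of Algorithm~\ref{alg:dsqp} are uniquely defined and converge to a KKT point $p^\infty$ with $x^\infty=x^\star$.
The errors $e_k\doteq\max_i\|p_i^k-p_i^\infty\|_2$ behave as follows.
\begin{enumerate}
\item[i)] Under every rule, $D(p^{k+1})\le\theta D(p^k)$ and
\[
e_k\le C\theta^k\|p^0-p^\star\|,\quad e_{k+1}\le C(\theta^{l_k}+e_k)e_k .
\]
\item[ii)] If rule (B) is used, or if each $p^{k+1}$ satisfies~\eqref{eq:test}, then
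\[
e_{k+1}\le C(\eta^k+e_k)e_k .
\]
The rate is then q-linear for $\eta^k\le\eta$, q-superlinear for $\eta^k\to0$, and q-quadratic for $\eta^k=O(\|F(p^k)\|)$.
\item[iii)] Under rule (A),
\[
\|x^k-x^\star\|\le d(p^k)\le C_0\sqrt\Gamma\,\theta^{t_k}\|p^0-p^\star\| .
\]
\end{enumerate}
\end{thm}
\begin{proof}
We verify~\eqref{eq:outer}, (a), for rules (B) and (C) and, (b), for rule (A).
Then, (c), we derive the rates.
Take $\delta$ below the radii of Lemmas~\ref{lem:inner} and~\ref{lem:res}, and suppose that $p^0,\dots,p^k\in\mathcal B_\delta$.
All iterates satisfy $M\gamma=0$.
If Lemma~\ref{lem:inner} applies with $a=p^k$ and $l=l_k$, then $\|p^{k+1}-p^k\|\le Rd(p^k)$ and
\begin{equation}\label{eq:rec}
D(p^{k+1})\le\big(\theta_2^{l_k}+Cd(p^k)\big)D(p^k).
\end{equation}
We choose $\delta$ with $\theta_2+C\delta\le\theta$, so that~\eqref{eq:outer} follows.

(a) Under rule (C), $Z=\{p^\star\}$ and Lemma~\ref{lem:inner} applies for every $l_k$.
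Under rule (B), \eqref{eq:resNLP} gives $\|F(p^k)\|\le C\delta$ and
\[
l_kd(p^k)\le C\big(1+(\ln\|F(p^k)\|)^2\big)\|F(p^k)\| .
\]
This is at most $1/(1+R)$ for small $\delta$, so the lemma applies.

(b) Under rule (A), we show by induction that
\begin{equation}\label{eq:rounds}
D(p^k)\le\theta^{t_k}D(p^0).
\end{equation}
If this holds for $k$, then $d(p^k)\le C\varepsilon\theta^{t_k}$.
Hence $l_kd(p^k)\le C\varepsilon\sup_{t\ge0}(\bar l+t)\theta^t$, and Lemma~\ref{lem:inner} applies for small $\varepsilon$.
Since $t_k\ge l_k-\bar l$, the factor in~\eqref{eq:rec} is at most
\[
\theta^{l_k}\big(\theta_2/\theta+C\varepsilon\theta^{-\bar l}\big)\le\theta^{l_k}
\]
for small $\varepsilon$.
This gives~\eqref{eq:rounds} for $k+1$.

(c) After reducing $\varepsilon$ once more, Lemma~\ref{lem:outer} shows that all iterates lie in $\mathcal B_\delta$ and converge to a KKT point in $Z$.
By~\eqref{eq:equiv} and Lemma~\ref{lem:lyap}, the quantities $e_k$, $d(p^k)$, and $D(p^k)$ agree up to factors $C$.
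Statement~i) follows from~\eqref{eq:outer} and~\eqref{eq:rec}.
Statement~iii) follows from~\eqref{eq:rounds} and $D\le C_0\sqrt\Gamma d$.

For ii), suppose first that $p^{k+1}$ satisfies~\eqref{eq:test}.
We have $\psi(p^k,p^{k+1})\le(1+R)d(p^k)^2$, so Lemma~\ref{lem:res} gives
\[
d(p^{k+1})\le C\big(\eta^k+d(p^k)\big)d(p^k).
\]
Otherwise the cap in rule (B) was reached.
For small $\delta$ we have $|\ln\theta|\cdot|\ln\|F(p^k)\||\ge1$, and therefore $\theta^{l_k}\le\|F(p^k)\|\le Ce_k$.
Statement~i) then gives $e_{k+1}\le Ce_k^2$.
This proves the inequality in~ii).
Finally, choose $\eta$ and $\varepsilon$ so that $C(\eta+e_k)\le1/2$ for all $k$.
The three rates follow, the last one because $\|F(p^k)\|\le Ce_k$.
\end{proof}

\subsection{Communication requirements and discussion}

With rule (A), the only communication is the exchange~\eqref{eq:avg} between neighbors.
By Theorem~\ref{thm:main}~iii), all subsystems satisfy $\|x_i^k-x_i^\star\|_2\le\epsilon\|p^0-p^\star\|$, for $0<\epsilon\le1/2$, after
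\begin{equation}\label{eq:complexity}
t_k\le\bar l+C_0\big(\log\Gamma+\log(1/\epsilon)\big)
\end{equation}
rounds.
Here we used $t_{k+1}\le2t_k+\bar l$.
The schedule $l_k=2^k$ achieves this with only $O(1+\log\log(2\Gamma/\epsilon))$ derivative evaluations per subsystem.
Rule (B) additionally needs the network-wide maximum $\|F(p^k)\|$ and stopping flags.

Both logarithms in~\eqref{eq:complexity} are necessary.
The proof uses the familiar fact that a subsystem cannot react to data that have not reached it, cf.~\cite{Scaman}.

\begin{prop}[Lower bounds]\label{prop:lower}
Consider any deterministic method in which each subsystem initially knows only its own functions and the coupling constraints, and in which messages travel one hop per round.
There are QPs of the form~\eqref{eq:nlp} with common regularity constants and with $p^\star\neq0$ arbitrarily close to $p^0=0$ such that, for every $n\ge1$, any estimate $x$ computed in fewer than $n$ rounds satisfies
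\begin{enumerate}
\item[i)] $\|x-x^\star\|\ge\|p^0-p^\star\|/8$ for some instance on a tree with $\Gamma\le S\le4^{n+1}$;
\item[ii)] $\|x-x^\star\|\ge9^{-n}\|p^0-p^\star\|/4$ for some instance on a path. \hfill$\square$
\end{enumerate}
\end{prop}
\begin{proof}
We give, (a), the instances, compute, (b), their solutions, and compare, (c), two of them.

(a) Take a rooted tree of depth $n$ in which every vertex of depth less than $n$ has $m\in\{1,4\}$ children.
Each such vertex holds $x_i\in\mathbb R^{m+1}$, with one entry for the edge to its parent and one for each child.
At the root, the first entry is uncoupled.
With $\chi\doteq3/14$, its objective is
\[
f_i(x_i)=\tfrac12\|x_i\|_2^2-\tfrac\chi2\big(\textstyle\sum_j[x_i]_j\big)^2 .
\]
Each leaf holds one scalar and has $f_i(x_i)=x_i^2/2+\zeta x_i$.
The only constraints equate the two copies on each edge.

The Cauchy-Schwarz inequality gives $(w_0+\dots+w_m)^2\le3w_0^2+6\sum_{j\ge1}w_j^2$.
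Let $s\in\ker E$ have the uncoupled entry $s_0$ and the edge values $s_e$.
Then
\[
s^\top Hs\ge(1-3\chi)s_0^2+(2-9\chi)\textstyle\sum_es_e^2\ge\|s\|_2^2/28 .
\]
Since $\|H\|_2\le1$, every $s$ satisfies $s^\top Hs\ge\|Ms\|_2^2/56-57\|s-Ms\|_2^2$.
Hence $\tau=\Lambda=\beta=1$, $\alpha=1/56$, $\omega_1=58$, and $\omega_2=0$ are regularity constants for all $n$, $m$, and $\zeta$.

(b) Give the uncoupled entry the value $\xi_0$, and give all edges between depths $r-1$ and $r$ the value $\xi_r$.
This point is the solution if
\begin{align*}
\xi_0&=\chi(\xi_0+m\xi_1),\\
2\xi_r&=\chi(\xi_{r-1}+(m+1)\xi_r+m\xi_{r+1}),\quad1\le r<n,\\
2\xi_n+\zeta&=\chi(\xi_{n-1}+m\xi_n).
\end{align*}
Choose $\xi_0\ne0$ as small as desired.
The first two lines determine all $\xi_r$, and the last one defines $\zeta$.
For $m=4$,
\[
\xi_r=\big(\tfrac75(\tfrac34)^r-\tfrac25(\tfrac13)^r\big)\xi_0,
\]
so $|\xi_r|\le2|\xi_0|$.
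For $m=1$, we have $\xi_1=\frac{11}3\xi_0$ and $\xi_{r+1}=\frac{22}3\xi_r-\xi_{r-1}$, so $|\xi_r|\le9^r|\xi_0|$.
Away from the leaves, $\gamma_i^\star=-H_ix_i^\star$.
At a leaf, $\gamma_i^\star$ is the negative of an entry of its parent's multiplier.
Thus $\|p^\star\|\le4\max_r|\xi_r|$.

(c) Replacing $\zeta$ by $-\zeta$ changes only the leaves and negates $p^\star$.
In fewer than $n$ rounds, the root computes the same estimate for both instances.
Its error is therefore at least $|\xi_0|$ in one of them.
\end{proof}

On paths, $\Gamma$ is bounded, so ii) shows that $\Omega(\log(1/\epsilon))$ rounds are needed.
Statement~i) shows that $\Omega(\log\Gamma)$ rounds can be needed for a fixed accuracy, and~\eqref{eq:complexity} implies that $\Gamma\to\infty$ along these trees.
In particular, bounded degree and bounded regularity constants do not suffice for a size-independent round count.

\begin{rem}[Relation to earlier guarantees]
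Under the conditions a)--c) of~\cite{SEF,RTI}, Lemma~\ref{lem:exist} admits $\sigma=0$ and every $\rho>0$, and the multipliers are unique.
Algorithm~\ref{alg:dsqp} is then the original d-SQP, and rule (C) covers the stopping rules of both papers.
The test in~\cite{SEF} omits the complementarity rows of the residual, which vanish at the inner iterates under the assumptions made there.
Statement~ii) therefore contains the three rates of~\cite[Theorem~2]{SEF}.
Statement~i) gives linear convergence without the lower bound on the number of inner iterations in~\cite{RTI}.
For small $l_k$, it is $D(p^k)$ that decreases q-linearly, and $e_k$ need not be monotone. \hfill$\square$
\end{rem}

\begin{rem}[Scope of the size independence]
For a single NLP, Theorem~\ref{thm:main} needs only SOSC and suitable $\rho$ and $\sigma$.
Its constants are uniform over a family of NLPs that share the regularity constants, the parameters in Assumption~\ref{ass:par}, and a bound on $\Gamma$.
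This is a real restriction.
For instance, if one variable is shared by all subsystems, then $M$ is dense and $\Gamma\ge\theta_0S$. \hfill$\square$
\end{rem}

\section{A degenerate example}\label{sec:example}

Arrange $S\ge3$ subsystems with $x_i=(v_i,w_i)\in\mathbb R^2$ in a ring, with indices modulo $S$, and consider
\begin{align*}
\min\ &\textstyle\sum_i\big(v_i^2-w_i^2/2\big)\\
\text{subject to}\ \ &v_iw_i=0,\quad-v_i\le0,\quad w_i=v_{i+1}\quad\forall i\in\mathcal S .
\end{align*}
At the KKT point $p^\star=0$, all four conditions a)--d) fail.
The equality constraints have zero gradients, the active inequalities have zero multipliers, $H_i=\operatorname{diag}(2,-1)$ is indefinite, and the inequalities involve coupled variables.
Moreover, at $v_i^a=w_i^a=-t$ with $t>0$, QP~\eqref{eq:qp} demands $v_i+v_{i+1}=-t$ and $v\ge0$.
Exact SQP is thus undefined arbitrarily close to $p^\star$.

Nevertheless, $\tau=1$, $\Lambda=3$, $\alpha=1/4$, $\omega_1=10$, $\omega_2=0$, and $\beta=2$ are regularity constants for every $S$.
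Inequality~\eqref{eq:coercive} follows by summing
\[
2v^2-w^2+5(v-w)^2\ge(v^2+w^2)/4
\]
over the pairs $(v_{i+1},w_i)$.
For~\eqref{eq:hoffman}, write $\gamma_i=(\gamma_i^v,\gamma_i^w)$.
The condition $M\gamma=0$ means $\gamma^v_{i+1}=-\gamma_i^w$, and the residual is $(\gamma^v-\mu,\gamma^w)$.
Hence $Z=\{p\,|\,x=0,\,\mu=0,\,\gamma=0\}$ and
\[
\|\mu\|_2^2+\|\gamma\|_2^2\le2\|\gamma^v-\mu\|_2^2+4\|\gamma^w\|_2^2 .
\]
Finally, $|\mathcal S_i^r|\le2r+1$.
Theorem~\ref{thm:main} applies for all $\rho>20$ and $\sigma>0$.
Algorithm~\ref{alg:dsqp} thus converges linearly with $l_k=1$, and q-quadratically with rule (B) and $\eta^k=\|F(p^k)\|$.
Neither the admissible initial error per subsystem nor the rate constants depend on $S$.

\section{Conclusion and Outlook}

With a dual proximal term and a sufficiently large penalty, d-SQP retains its local convergence rates under SOSC alone, and it converges with a single inner iteration.
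Apart from the conditioning of the problem, the guarantees depend on the network only through a growth number, and the resulting round complexity has the optimal order in this number and in the accuracy.
The results are local, and the admissible parameters depend on the unknown solution.
A decentralized rule for adapting $\rho$ and $\sigma$, a numerical study, and size-independent closed-loop stability of real-time iterations remain open.

\end{document}
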